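# Limited Trust among Three or More Competing Alternatives: A Sharp Factor for Pure Equilibria in Network Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In limited-trust diffusion, each individual adopts the alternative that maximizes social welfare among those whose personal cost is within its trust limit. With two alternatives, the asynchronous best-response dynamics always settles. We ask what happens with $m\ge 3$ alternatives when the underlying coordination game is a potential game, so that selfish and fully altruistic populations both settle. We show that a pure limited-trust equilibrium (LTE) can fail to exist, and we determine exactly how much the trust limits must be relaxed in the worst case. If each player may reduce its limit by a factor of at most $m-1$, a pure equilibrium exists on every network and is reached by a local rule. For every smaller factor, there is a fixed game for which some network with committed adopters has no such equilibrium, and deciding existence is NP-hard. We also classify the games that need no relaxation, assuming an isolated completely mixed equilibrium and a common normalized trust limit below an explicit bound.

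## I. Introduction

Suppose that several generations of a communication standard are in use at once. A user who upgrades pays a cost, and part of the benefit goes to its contacts. A considerate user accepts this cost when it is small. After its contacts have adjusted, one more upgrade again costs little, and the user accepts that one too. Eventually the accumulated cost may become unacceptable, and the user returns to the oldest standard. Every step is reasonable, yet the market need not come to rest.

Leon, Etesami, and Nagi [1] model considerate behavior in diffusion through the *limited-trust equilibrium* (LTE) of [2]. They study two alternatives and observe that zero trust and infinite trust each give a potential game. They also reduce the best-response dynamics at intermediate trust to a linear threshold model. On an undirected network, such a model always settles under asynchronous updates [5].

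Their motivating markets, such as phone platforms and game consoles, have more than two competitors. This raises the question studied here: *if selfish players settle and altruistic players settle, do limited-trust players settle too? If not, how much of their trust can they keep?* Our results concern pure strategies in coordination games with a potential, on networks where some players may be committed to an alternative.

- With $m$ alternatives, an equilibrium always exists in which each player uses between a $1/(m-1)$ share and all of its trust limit. For a fixed integer payoff matrix, a local rule reaches one in a number of switches linear in the network size (Theorem 1).
- The factor $m-1$ is optimal for every $m\geq3$. Below it, equilibria can fail to exist and deciding existence is NP-hard, even when all players have the same normalized trust limit (Theorem 2).
- For games with an isolated completely mixed equilibrium, and a common normalized trust limit below an explicit bound, we characterize when the exact dynamics settles on every network. The characterization distinguishes arbitrary from random update orders (Theorem 3).

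### A. Related Work

Murray, Garg, and Nagi introduced LTE and proved its existence in mixed strategies [2]. They later applied it to partner selection in networks [3]. The closest work to ours is [1], whose diffusion model uses pure strategies. We are not aware of an earlier study of that model with more than two alternatives.

The two standard routes to pure equilibria are potential functions [4], [5] and strategic complementarity [6], [7]. We use both. In particular, the argument of moving first down and then up in Appendix C is standard; see [7]. Players who maximize a weighted sum of utility and welfare retain a potential in affine congestion games [8]. Identity (3) below has the same origin, but the limited-trust rule is not a weighted sum.

Anshelevich and Sekar [9] study non-existence and approximate equilibria in coordination games with three strategies. There, the obstruction is unequal sharing of the benefit of an edge. Here, all edges are symmetric and the selfish game has an exact potential. Turning a non-existence example into a hardness proof is a familiar method, used for weighted congestion games in [10].

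Conditions that are necessary for equilibrium existence across a whole class of games are known for cost sharing [11] and for binary games of strategic substitutes [12]. Our ring construction compares products of interaction coefficients around a cycle, as does Ewerhart's necessary condition for ordinal potentials in smooth games [13]. Its treatment of signs is related to action relabeling in signed networks [14].

Finally, the accumulation of individually negligible losses is the mechanism of Tversky's lexicographic semiorder [15]. We borrow the word *decoy* from the consumer choice literature that began with [16]. The extremal game in Theorem 2 is a perturbation of the minimum-effort game [17].

### B. Organization and Notation

Section II gives the preliminaries, and Section III presents the dynamics with a numerical example. Section IV determines the optimal relaxation of trust limits. Section V classifies the exact dynamics, and Section VI concludes. The proofs are in the appendices.

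**Notation:** We write $[m]=\{1,\dots,m\}$. States are set in bold, and $e_a$ is the $a$-th unit vector of $\mathbb R^m$. Functions on $[m]$ are identified with vectors. A probability vector is *interior* if all its entries are positive.

## II. Preliminaries

### A. Limited-Trust Equilibrium

A *network* is a finite simple undirected graph $G([n],E)$ with a possibly empty set of *seeds*. Each seed is committed to one of the alternatives in $[m]$. Every other player $i$ has neighbor set $N(i)$, degree $d_i\ge1$, and trust limit $\delta_i>0$. As in [1], $\delta_i/d_i$ is its *normalized* trust limit.

A player using $x$ receives $v(x,y)$ from a neighbor using $y$. We assume a coordination game, that is, $v(y,y)>v(x,y)$ for $x\ne y$. In state $\boldsymbol x$, utility and social welfare are
$$u_i(\boldsymbol x)=\sum_{j\in N(i)}v(x_i,x_j),\qquad u(\boldsymbol x)=\sum_{i\in[n]} u_i(\boldsymbol x).$$
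The *loss* of alternative $a$ for player $i$ is $\ell_i(a)=\max_{z}u_i(z,\boldsymbol x_{-i})-u_i(a,\boldsymbol x_{-i})$. A limited-trust best response with limit $\tau$ solves
$$\max_{a\in[m]}\ u(a,\boldsymbol x_{-i})\quad\text{s.t.}\quad \ell_i(a)\le\tau. \tag{P1}$$
Alternatives that satisfy the constraint are called *feasible*.

**Definition 1.** Let $\rho\ge1$. A state $\boldsymbol x$ is a *$\rho$-LTE* if, for each non-seed $i$, the alternative $x_i$ solves (P1) for some $\tau_i\in[\delta_i/\rho,\ \delta_i]$. An *LTE* is a $1$-LTE.

In a $\rho$-LTE, no player sacrifices more than its limit. Moreover, no player declines a welfare improvement whose loss is at most $\delta_i/\rho$. The numbers $\tau_i$ may depend on the state. All equilibria in this paper are pure.

### B. Coordination Games with a Potential

Throughout, the two-player game is an exact potential game. Equivalently,
$$v(x,y)=S(x,y)+g(y),\qquad S(x,y)=S(y,x). \tag{1}$$
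Every symmetric game with two alternatives has this form, so the setting includes that of [1].

We call $g(x)$ the *generosity* of $x$. The difference $g(x)-g(y)=v(y,x)-v(x,y)$ is the amount by which a user of $y$ does better than a user of $x$ when they interact. We label the alternatives so that $g(1)\le\dots\le g(m)$.

Define
$$\Phi(\boldsymbol x)=\sum_{\{i,j\}\in E}S(x_i,x_j),\qquad s_i(a)=\sum_{j\in N(i)}S(a,x_j),\qquad h_i(a)=\tfrac12 d_i\,g(a). \tag{2}$$
Then $\Phi$ is a potential for selfish play, and
$$u(\boldsymbol x)=2\Big(\Phi(\boldsymbol x)+\sum_i h_i(x_i)\Big). \tag{3}$$
Hence (P1) is equivalent to
$$\max_a\ s_i(a)+h_i(a)\quad\text{s.t.}\quad \ell_i(a)=\max_z s_i(z)-s_i(a)\le\tau. \tag{P2}$$

## III. Diffusion Dynamics with Several Alternatives

We use the asynchronous version of the best-response model of [1], without logit noise.

**BR-LTE Diffusion Model.** At each step, one non-seed $i$ is selected. It adopts the solution of (P2) with $\tau=\delta_i$, taking the largest label if there are several.

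An update that changes the state is a *switch*. The diffusion *settles* if it reaches a state in which no switch is available. Such a state is an LTE. Our non-existence results refer to Definition 1 and do not depend on the tie-breaking rule.

**Example 1.** Let $m=3$, $S(x,y)=5\cdot\mathbb 1\{x=y\}$, and $g=(0,6,12)$. Let the normalized trust limit be $3$. Players $P$ and $Q$ are adjacent. In addition, $P$ is adjacent to two seeds using $1$ and one using $2$, and $Q$ to six seeds using $1$ and one using $2$. Thus $\delta_P=12$ and $\delta_Q=24$.

| Player | Other's choice | $s_i$ | $s_i+h_i$ | Feasible | Response |
|---|---|---|---|---|---|
| $P$ | 1 | (15, 5, 0) | (15, 17, 24) | 1, 2 | 2 |
| $P$ | 2 | (10, 10, 0) | (10, 22, 24) | 1, 2, 3 | 3 |
| $P$ | 3 | (10, 5, 5) | (10, 17, 29) | 1, 2, 3 | 3 |
| $Q$ | 2 | (30, 10, 0) | (30, 34, 48) | 1, 2 | 2 |
| $Q$ | 3 | (30, 5, 5) | (30, 29, 53) | 1 | 1 |

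Player $P$ never responds with $1$. If $P$ uses $2$, then $Q$ chooses $2$ and $P$ moves to $3$. If $P$ uses $3$, then $Q$ chooses $1$ and $P$ moves to $2$. There is no LTE.

In this example, alternative $1$ is a *decoy* for $P$. It is never chosen, but it sets the benchmark from which losses are measured, and so it decides between $2$ and $3$. This cannot happen with two alternatives.

**Remark 1.** Suppose that the common normalized trust limit is below $\min_{x\ne y}[v(y,y)-v(x,y)]$, as in Example 1. Make each seed an ordinary player in a large new clique whose members all start with the seed's alternative. That alternative is the only feasible one for every clique member, so the clique never changes. A network without an LTE therefore yields a network without seeds, and an initial state, from which the diffusion never settles.

## IV. Optimal Relaxation of Trust Limits

By (P2), a fully altruistic player adds the bonus $h_i$ to its utility. We obtain stable behavior by capping each *increment* of this bonus. Given a cap $\kappa_i>0$, define
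$$b_i(1)=0,\qquad b_i(a+1)-b_i(a)=\min\{\kappa_i,\ h_i(a+1)-h_i(a)\}. \tag{4}$$

**Capped Diffusion Model.** The selected player adopts the maximizer of $s_i+b_i$ with the largest label.

**Theorem 1.** *Let the game have the form (1), let $g$ take $k$ distinct values, and put $\rho=\max\{1,k-1\}$. Consider any network and any trust limits, and use the caps $\kappa_i=\delta_i/\rho$.*

1. *Every choice in the capped model solves (P1) for some $\tau\in[\delta_i/\rho,\delta_i]$.*
2. *Every sequence of switches in the capped model is finite. In particular, a $\rho$-LTE exists, and so does an $(m-1)$-LTE for $m\ge2$.*
3. *If all payoffs lie in $\{0,1,\dots,M\}$, every such sequence has at most $m(3M|E|+n)$ switches.*

**Remark 2.** Parts 1 and 2 use only the potential $\Phi$ and identity (3). They extend, with $\rho=m-1$, to private preferences $v_i(x_i)$ and to a different potential game on each edge, which includes edge weights. Indeed, suppose that $i$ receives $S_{ij}(x_i,x_j)+g_{ij}(x_j)$ from $j$, where $S_{ij}(x,y)=S_{ji}(y,x)$. Then (3) holds with
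$$\Phi=\sum_{\{i,j\}\in E} S_{ij}+\sum_i v_i,\qquad h_i=\tfrac12\Big(\sum_{j\in N(i)}g_{ji}-v_i\Big).$$
Each player includes $v_i$ in $s_i$ and sorts the alternatives by its own $h_i$.

The capped model is only one way to search for an equilibrium. The next theorem shows that no other way achieves a better factor. It uses the game
$$v(x,y)=2\min\{x,y\}-x+\eta\,\mathbb 1\{x=y\}. \tag{5}$$
Here the quality of an interaction is set by the older of the two standards, newer standards cost more, and an exact match earns a small premium $\eta$.

**Theorem 2.** *Let $m\ge3$, and let $\rho$ be rational with $1\le\rho<m-1$. There are rational $\eta,\delta>0$ such that the following hold for the potential game (5) with common normalized trust limit $\delta$.*

1. *Some network has no $\rho$-LTE.*
2. *Deciding whether a given network has a $\rho$-LTE is NP-complete.*

Rationality of $\rho$ is used only to make $\delta$ rational and to place the problem in NP. The construction follows the scenario in the introduction. One player upgrades $m-1$ times, each time at a loss of about $1$. It then faces a loss of about $m-1$ and falls back to the first alternative.

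## V. Classification of the Exact Dynamics

We now ask which games need no relaxation. In this section, all players have the same normalized trust limit $\delta>0$.

**Definition 2.** A triple $(x,y,z)$ is a *decoy triple* if
$$g(x)>g(y)>g(z)\qquad\text{and}\qquad g(x)-g(z)>2\delta .$$
A linear order $\succ$ on $[m]$ is *compatible* if both of the following hold:

- The game is supermodular in this order, i.e., $v(x,y)-v(x',y)\ge v(x,y')-v(x',y')$ whenever $x\succ x'$ and $y\succ y'$.
- No decoy triple $(x,y,z)$ has $x$ between $y$ and $z$.

To construct counterexamples, we need neighborhoods in which all alternatives are competitive. Call the game *regular* if it has an isolated completely mixed symmetric equilibrium. This means that $Sp$ is a constant vector for exactly one interior $p$.

For a regular game, $p\mapsto Sp$ is an affine bijection from $\{p:\sum_a p_a=1\}$ onto $\mathbb R^m$ modulo constants. Let $\delta_0$ be the supremum of all $r$ such that every vector $s$ with $\max s-\min s\le r$ equals $Sp$ plus a constant for some interior $p$. Then $\delta_0>0$.

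**Theorem 3.** *Consider a coordination game of the form (1) with common normalized trust limit $\delta>0$.*

1. *If there is no decoy triple, every sequence of BR-LTE switches on every network is finite.*
2. *Suppose that a decoy triple and a compatible order both exist. On every network and from every state, some sequence of at most $2(m-1)n$ switches settles. Hence the diffusion settles almost surely when players are selected uniformly at random. If the game is regular and $\delta<\delta_0$, some network also has a periodic sequence of switches.*
3. *Suppose that a decoy triple exists but no compatible order does. If the game is regular and $\delta<\delta_0$, some network has no LTE.*

For regular games with $\delta<\delta_0$, this is a complete classification. In particular, existence of an LTE on every network is then equivalent to almost sure settling on every network.

**Example 2.** Let $v(x,y)=c\,\mathbb 1\{x=y\}+g(y)$ with $c>0$ and $m\ge3$. This game is regular with $\delta_0=c/(m-1)$, and it is supermodular in no order. For $\delta<\delta_0$, an LTE therefore exists on every network if and only if $g$ takes at most two values or $2\delta\ge\max g-\min g$. With three distinct generosities, *every* sufficiently small positive trust limit destroys equilibrium on some network.

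**Remark 3.** At $\eta=0$, the natural order is compatible for the game (5), so an exact LTE exists on every network. The worst case in Theorem 2 thus arises from arbitrarily small perturbations of a game that needs no relaxation.

## VI. Conclusion

Limited-trust behavior lies between two potential games, but with three or more alternatives it can have no pure equilibrium. The cause is that an alternative that is never chosen can determine which others are affordable. Allowing trust limits to shrink by a factor of $m-1$ restores equilibrium in every network potential game considered here, and no smaller factor does so. For regular games with a small common normalized trust limit, the exact dynamics falls into one of three classes that can be read from the payoff matrix and that limit.

Two questions remain. What is the optimal factor for a given game, such as the one in Example 2? And how does the classification change when $\delta\ge\delta_0$, where some decoy triples may not be realized by any neighborhood?

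## Appendix A: Proof of Theorem 1

We omit the player index in the following lemma.

**Lemma 1.** *Let $x$ be the maximizer of $s+b$ with the largest label, and let $\tau=\max\{\kappa,\ell(x)\}$. Then $\ell(x)\le b(m)$, and $x$ is the solution of (P2) with limit $\tau$ that has the largest label.*

*Proof.* If $z$ maximizes $s$, then $\ell(x)=s(z)-s(x)\le b(x)-b(z)\le b(m)$. By the choice of $\tau$, $x$ is feasible.

Let $y<x$. We have $s(y)+b(y)\le s(x)+b(x)$, and $h-b$ is nondecreasing. Hence $s(y)+h(y)\le s(x)+h(x)$.

Let $y>x$, so that $s(y)+b(y)<s(x)+b(x)$. If no increment of $h$ between $x$ and $y$ exceeds $\kappa$, then $b(y)-b(x)=h(y)-h(x)$, and so $s(y)+h(y)<s(x)+h(x)$. Otherwise $b(y)-b(x)\ge\kappa$. Then $\ell(y)>\ell(x)+\kappa\ge\tau$, and $y$ is infeasible. ∎

Exactly $k-1$ increments in (4) are nonzero, so $b_i(m)\le(k-1)\kappa_i\le\delta_i$. Lemma 1 now gives part 1.

Put $b_i=0$ for seeds, and let $\Theta=\Phi+\sum_i b_i(x_i)$. A switch either increases $\Theta$, or preserves $\Theta$ and increases $\sum_i x_i$. No state can therefore recur. A state with no available switch is a $\rho$-LTE by part 1. This proves part 2.

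For part 3, normalize $g(1)=0$. Then $g(x)=v(1,x)-v(x,1)\in\{0,\dots,M\}$, and $S$ has integer entries in $[-M,M]$. For each non-seed $i$, sort the alternatives by the fractional part of $b_i(a)$, breaking ties by label. Let $r_i(a)\in\{0,\dots,m-1\}$ be the rank of $a$ in increasing order, and set
$$b_i'(a)=\lfloor b_i(a)\rfloor+r_i(a)/m .$$
Since $s_i$ is integer-valued, the capped choice is the unique maximizer of $s_i+b_i'$. Each switch thus raises $\Phi+\sum_i b_i'(x_i)$ by at least $1/m$. As $0\le b_i'\le d_iM/2+1$, this function varies by at most $2M|E|+M|E|+n$. ∎

## Appendix B: Proof of Theorem 2

The game (5) has $S(x,y)=-|x-y|+\eta\mathbb 1\{x=y\}$ and $g(y)=y$. Choose $\eta$ to be the reciprocal of an integer, so small that $\zeta=(2m+1)\eta$ satisfies
$$\zeta<\tfrac12,\qquad \rho(1+\zeta)<m-1-\zeta. \tag{6}$$

The next lemma lets us raise a player's degree without changing its losses.

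**Lemma 2.** *There is a positive integer vector $\nu$ such that $S\nu$ is constant.*

*Proof.* Let $q_1=q_2=1$ and $q_{a+1}=(2+2/\eta)q_a-q_{a-1}$. This is a nondecreasing sequence of positive integers. Put $\nu_a=q_a+q_{m+1-a}$. For $1<a<m$, the second difference of $S\nu$ at $a$ is
$$-2\nu_a+\eta(\nu_{a-1}-2\nu_a+\nu_{a+1})=0.$$
Thus $(S\nu)_a$ is affine in $a$. It is also invariant under $a\mapsto m+1-a$, so it is constant. ∎

A *neutral block* consists of $\nu_a$ seeds using $a$, for each $a\in[m]$. Put $K=(9m+1)/\eta$ and $D=2K+9$.

### A. A Network without a $\rho$-LTE

The network has one *hub*, whose neighbors are:

- one *follower* for each $x\in\{2,\dots,m-1\}$;
- three *low* seeds using $1$ and $m$ *high* seeds using $m$;
- enough neutral blocks that the hub's degree $d$ exceeds $D\rho(1+\zeta)/\eta$.

Follower $x$ is also adjacent to two seeds using $1$ and one seed using $x$.

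Set $\delta=\rho(1+\zeta)/d$. The hub's admissible limits are $\tau\in[1+\zeta,\ \rho(1+\zeta)]$. Every player of degree at most $D$ has trust limit less than $\eta$.

**Lemma 3.** *For every admissible limit, follower $x$ has a unique response. It is $x$ if the hub uses $x$, and $1$ otherwise.*

*Proof.* Suppose that the hub uses $y$. The distance terms in the follower's $s(a)$ are
$$-2(a-1)-|a-x|-|a-y|,$$
which is maximal exactly for $1\le a\le\min\{x,y\}$. At least two neighbors use $1$. At most one uses any other $a$, unless $a=x=y$.

If $y\ne x$, every $a\ne1$ therefore has loss at least $\eta$ and is infeasible. If $y=x$, alternatives $1$ and $x$ have loss zero and all others are infeasible. Since $h(x)>h(1)$, the response is $x$. ∎

Suppose that a $\rho$-LTE exists, and let the hub use $y$. A pair of neighbors using $1$ and $m$ contributes a constant to the distance terms of $s(a)$. Neutral blocks contribute a constant to $s(a)$. The hub has $2m+1$ neighbors outside the neutral blocks, so Lemma 3 gives
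$$s(a)=\text{const}-|a-y^*|+\epsilon(a),\qquad 0\le\epsilon(a)\le\zeta,$$
where $y^*=y$ if $y<m$, and $y^*=1$ if $y=m$.

If $y<m$, then $y+1$ has loss at most $1+\zeta$ and is feasible. Its value of $s+h$ exceeds that of $y$ by at least $d/2-1-\zeta>0$. If $y=m$, then $y$ has loss at least $m-1-\zeta$ and is infeasible by (6). Both cases are contradictory, which proves part 1.

### B. Hardness

To verify a $\rho$-LTE, it suffices to check for each player that $\ell_i(x_i)\le\delta_i$ and that $x_i$ solves (P2) with $\tau=\max\{\delta_i/\rho,\ell_i(x_i)\}$. The problem is therefore in NP.

We reduce from satisfiability of formulas in which every clause has three distinct literals, all positive or all negative, and every variable occurs four times. This problem is NP-complete [18].

For each variable, create a *variable player*. It is adjacent to five non-seed leaves, to $K$ seeds using $1$, and to $K$ seeds using $m$. Alternative $m$ represents true, and $1$ represents false.

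For each clause, take a copy of the hub network. In a positive clause, replace the three low seeds by the corresponding variable players. In a negative clause, replace three of the high seeds in the same way. Hubs still have degree $d$, and variable players have degree $D$.

Each of a variable player's nine non-seed neighbors changes a difference $s(a)-s(a')$ by at most $m-1+\eta\le m$. Its seeds favor $1$ and $m$ over every other alternative by $\eta K=9m+1$. Thus only $1$ and $m$ can be feasible for it.

A $\rho$-LTE therefore defines a truth assignment. If a clause were false, its hub and followers would face exactly the situation of the previous subsection, which is impossible. Hence the assignment satisfies the formula.

Conversely, take a satisfying assignment. Give each variable player and its leaves the corresponding alternative. Let all followers use $1$, hubs of positive clauses use $m$, and hubs of negative clauses use $1$. We check each kind of player.

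- For a leaf, only its neighbor's alternative is feasible.
- For a variable player, five leaves outweigh four hubs by at least $m-1+\eta$, so only its current alternative is feasible.
- Followers are responding correctly by Lemma 3.
- A positive hub with $j\ge1$ true variables has $s(a)=\text{const}+(2j-1)a+\epsilon(a)$. Alternative $m$ maximizes both $s$ and $h$.
- A negative hub with $j\ge1$ false variables has $s(a)=\text{const}-(2j+1)a+\epsilon(a)$. Every $a\ne1$ has loss at least $3-\zeta$, so only $1$ is feasible at $\tau=1+\zeta$.

The state is a $\rho$-LTE. ∎

## Appendix C: Proof of Theorem 3

Divide (P2) by the degree. A player whose neighbors have distribution $p$ then has $s=Sp$, $h=g/2$, and limit $\delta$. Write $f(s)$ for its BR-LTE choice. We say that $a$ *outranks* $a'$ if $(s_a+h_a,\,a)$ is lexicographically larger than $(s_{a'}+h_{a'},\,a')$.

### A. Convergence

Suppose that there is no decoy triple. Then $h$ takes at most two values, or $h_m-h_1\le\delta$. In both cases, the cap $\kappa=\delta$ gives $b(m)\le\delta$. By Lemma 1, the capped rule coincides with $f$. The argument with $\Theta$ in Appendix A, which is valid for all caps, proves part 1.

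**Lemma 4.** *Let $\succ$ be compatible, and let $\Delta\in\mathbb R^m$ be nondecreasing along $\succ$. Then $f(s+\Delta)\succeq f(s)$ for all $s$.*

*Proof.* The function $t\mapsto f(s+t\Delta)$ is piecewise constant with finitely many pieces. It therefore suffices to prove, for every $s$ and all small $\varepsilon>0$, that
$$f(s-\varepsilon\Delta)\preceq f(s)\preceq f(s+\varepsilon\Delta).$$
The reverse of a compatible order is compatible, so we need only prove the second inequality.

Put $s'=s+\varepsilon\Delta$. For small $\varepsilon$, alternatives feasible at $s'$ are feasible at $s$, and maximizers of $s'$ maximize $s$. Suppose that $x=f(s)$ and $y=f(s')$ satisfy $x\succ y$.

Then $x$ outranks $y$ at $s$. Since $\Delta_x\ge\Delta_y$, it also does so at $s'$. Hence $x$ is infeasible at $s'$. For a maximizer $z$ of $s'$, we obtain
$$s'_z-s'_x>\delta\ge s_z-s_x.$$
Thus $\Delta_z>\Delta_x\ge\Delta_y$, and $z\succ x\succ y$.

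At $s'$, $y$ is feasible and $x$ is not, so $s'_x<s'_y$. Also $s'_y<s'_z$, because $s_y\le s_z$ and $\Delta_y<\Delta_z$. On the other hand,
$$s'_x+h_x\ \ge\ s'_y+h_y\ \ge\ s'_z+h_z .$$
It follows that $h_x>h_y>h_z$ and $h_x-h_z>\delta$. So $(x,y,z)$ is a decoy triple with $x$ between $y$ and $z$, a contradiction. ∎

By supermodularity and Lemma 4, a player's response cannot fall when a neighbor moves up in a compatible order. Starting from any state, perform downward switches until none is available. This takes at most $(m-1)n$ switches.

Every non-seed's response is now at least its current alternative, and upward switches preserve this property. The diffusion thus settles after at most $(m-1)n$ further switches. Since the state space is finite, uniform random selection settles almost surely. This proves the positive assertions of part 2.

### B. Gates

From now on, the game is regular, $\delta<\delta_0$, and a decoy triple exists. On $T=\{\xi\in\mathbb R^m:\sum_a\xi_a=0\}$, define the symmetric form
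$$\langle\xi,\xi'\rangle=\xi^{\mathsf T}S\xi'.$$
It is nondegenerate by regularity. A *root* is a vector $e_a-e_b$ with $a\ne b$. The coordination assumption gives $\langle\beta,\beta\rangle>0$ for every root $\beta$.

A *gate* is a pair of roots $w=(\alpha,\gamma)$ of one of two kinds:

- a *plain gate* $(\beta,\beta)$, which we identify with the root $\beta$;
- a *decoy gate* $\pm(e_x-e_y,\ e_x-e_z)$, where $(x,y,z)$ is a decoy triple.

The root $\alpha$ describes how a player's choice changes, and $\gamma$ describes the comparison that triggers the change.

**Lemma 5.** *Let $w=(e_a-e_b,\gamma)$ be a gate. There is an interior point $p^w$ with a neighborhood on which the following hold. All solutions of (P2) lie in $\{a,b\}$. The unique solution is $a$ if $\langle\gamma,p-p^w\rangle>0$, and it is $b$ if $\langle\gamma,p-p^w\rangle<0$. For a decoy gate, the solution is unique throughout the neighborhood.*

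*Proof.* Negating a gate only exchanges $a$ and $b$, so we treat one sign. Fix $\varepsilon>0$ with $\delta+\varepsilon<\delta_0$. We prescribe $s=Sp^w$ up to a constant, with all unspecified coordinates equal to $-\delta-\varepsilon$. Those alternatives will be infeasible near $p^w$. The definition of $\delta_0$ provides the point $p^w$.

For a plain gate with $h_a\ge h_b$, let $c=\min\{\delta,h_a-h_b\}$, $s_b=0$, and $s_a=-c$. Consider nearby points. If $s_b-s_a<c$, then $a$ is feasible and has strictly higher welfare than $b$. If $s_b-s_a>c$, then $b$ is feasible, and $a$ is either infeasible or strictly worse.

For a decoy triple $(x,y,z)$, choose $t$ with
$$\max\{0,\ \delta-h_x+h_y\}<t<\min\{\delta,\ h_y-h_z\}.$$
This interval is nonempty by Definition 2. Put $s_z=0$, $s_y=-t$, and $s_x=-\delta$. Nearby, $z$ uniquely maximizes $s$, $y$ is feasible, and $s_x+h_x>s_y+h_y>s_z+h_z$. The unique solution is $x$ when $s_z-s_x\le\delta$, and $y$ otherwise. ∎

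A *walk* is a sequence of gates $w_t=(\alpha_t,\gamma_t)$, $0\le t\le L$, such that $F_t=\langle\gamma_{t+1},\alpha_t\rangle>0$ for all $t<L$. Put $B_t=|\langle\gamma_t,\alpha_{t+1}\rangle|$. The *gain* of the walk is $\prod_{t<L}F_t/B_t\in(0,\infty]$.

Gains multiply under concatenation, and steps between plain gates have gain $1$. Negating every gate of a walk gives a walk with the same gain.

**Lemma 6.** *Let $w$ be a decoy gate. There is a walk from $w$ to $w$ with gain greater than $1$ and $L\ge4$. If no compatible order exists, there is also such a walk from $w$ to $-w$.*

*Proof.* Call two roots *connected* if a walk of plain gates joins them. This is an equivalence relation.

The roots $e_a-e_b$, $e_b-e_c$, $e_c-e_a$ sum to zero and have positive squares. Each is therefore non-orthogonal to another, so all three are connected up to sign. Passing through overlapping pairs of alternatives shows that any two roots are connected up to sign.

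Write $w=(\alpha,\gamma)$. We claim that some roots $\beta,\beta'$ satisfy
$$|\langle\gamma,\beta\rangle|\,|\langle\alpha,\beta'\rangle|>|\langle\alpha,\beta\rangle|\,|\langle\gamma,\beta'\rangle|. \tag{7}$$
Otherwise, exchanging $\beta$ and $\beta'$ shows that equality always holds. Taking $\beta=\gamma$ gives a constant $\lambda\ge0$ with $|\langle\alpha,\beta'\rangle|=\lambda|\langle\gamma,\beta'\rangle|$ for all roots $\beta'$.

The coordinates of $S\alpha$ and of $\lambda S\gamma$ then have the same pairwise distances, so they differ by an isometry of the line. Hence $S(\alpha\mp\lambda\gamma)$ is constant for one choice of sign. Nondegeneracy gives $\alpha=\pm\lambda\gamma$, which is false for a decoy gate. This proves (7).

Choose the signs of $\beta,\beta'$ so that $\langle\gamma,\beta\rangle>0$ and $\langle\alpha,\beta'\rangle>0$. For some $\sigma\in\{\pm1\}$, there is a walk
$$w,\ \beta',\ \dots,\ \sigma\beta,\ \sigma w$$
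whose inner gates are plain. Its gain exceeds $1$ by (7). If $\sigma=-1$, append its negative. Repeating the resulting closed walk makes $L\ge4$, which proves the first assertion.

Now assume that no compatible order exists. We show that some root has a walk to its negative. This is immediate if some root is connected to its negative.

Otherwise, the roots form two connected classes $P$ and $-P$, and all inner products within $P$ are nonnegative. Define $a\succ b$ if $e_a-e_b\in P$. A directed triangle would give three roots $\beta_1,\beta_2,\beta_3\in P$ with sum zero, contradicting $\langle\beta_1,\beta_1+\beta_2+\beta_3\rangle>0$. Thus $\succ$ is a linear order, and the game is supermodular in it.

Since $\succ$ is not compatible, some decoy triple $(x,y,z)$ has $x$ between $y$ and $z$. Put $\alpha^*=e_x-e_y$ and $\gamma^*=e_x-e_z$. Then $\alpha^*$ and $-\gamma^*$ lie in the same class, and the required walk is
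$$\gamma^*,\ (\alpha^*,\gamma^*),\ \alpha^*,\ \dots,\ -\gamma^*.$$

As roots are connected up to sign, every root now has a walk to every other root. In particular, there is a walk $w,\beta',\dots,-\beta,-w$. Prefixing sufficiently many copies of the closed walk makes its gain exceed $1$. ∎

### C. From Walks to Networks

**Lemma 7.** *Let $w_0,\dots,w_L$ be a walk with $L\ge4$ and gain greater than $1$, where $w_0$ is a decoy gate. If $w_L=w_0$, some network has a periodic sequence of switches. If $w_L=-w_0$, some network has no LTE.*

*Proof.* We build a ring of groups in which each group is controlled by its predecessor. Indices of groups and of $r_t,F_t,B_t$ are taken modulo $L$.

Let $C$ bound $|\langle\gamma,\xi\rangle|$ over all roots $\gamma$ and all $\xi\in T$ with $\|\xi\|_\infty\le1$. Since $\prod_t B_t/F_{t-1}<1$, there are positive reals $r_t$ with $r_{t-1}F_{t-1}>r_tB_t$ for all $t$. After rational approximation and scaling, we may take the $r_t$ to be positive integers satisfying
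$$r_{t-1}F_{t-1}-r_tB_t>2C. \tag{8}$$

*The ring.* Put $R=\max_t r_t$ and $N=Rr_0r_{L-1}$. Take disjoint groups $V_t$ of sizes
$$n_0=N/R,\qquad n_1=Rr_0,\qquad n_{L-1}=Rr_{L-1},\qquad n_t=N\ \text{ otherwise}.$$
Every $n_t$ divides $N$, and $Nr_t\le n_tn_{t+1}$. We can therefore join $V_t$ and $V_{t+1}$ by a simple biregular bipartite graph with $Nr_t$ edges. To do so, assign the edges in consecutive blocks on one side and cyclically on the other. The two bipartite graphs at $V_0$ are complete.

*The seeds.* For $j\in V_t$ with $\alpha_t=e_a-e_b$, put $c_j=(e_a+e_b)/2$. Say that $j$ has sign $\sigma_j=+1$ if it uses $a$, and $\sigma_j=-1$ if it uses $b$. In either case, $e_{x_j}=c_j+\sigma_j\alpha_t/2$.

Fix a large integer $d$. For $i\in V_t$, round the vector $d\,p^{w_t}-\sum_j c_j$, where $j$ ranges over the ring neighbors of $i$, to an integer vector with the same sum. This can be done with coordinate errors at most $1$, and the result is nonnegative for large $d$. Attach seeds to $i$ in these numbers, using the same rounding throughout $V_0$.

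Player $i$ now has degree $d$, and its neighbor distribution $p_i$ satisfies
$$d\,(p_i-p^{w_t})=\sum_j(e_{x_j}-c_j)+\xi_i,\qquad \xi_i\in T,\quad\|\xi_i\|_\infty\le1. \tag{9}$$
The right side is bounded independently of $d$. For large $d$, Lemma 5 therefore applies to every ring player in every state. In particular, each of its responses has a sign.

*Propagation.* Suppose that all ring players have signs, and that all of $V_{t-1}$ has sign $\sigma$. Let $i\in V_t$ with $1\le t\le L-1$. Equations (8) and (9) give
$$\sigma\,d\,\langle\gamma_t,\ p_i-p^{w_t}\rangle\ \ge\ \frac{N}{2n_t}\,(r_{t-1}F_{t-1}-r_tB_t)-C\ >\ 0 .$$
So the unique response of $i$ has sign $\sigma$, whatever the signs in $V_{t+1}$. For $i\in V_0$, the same calculation gives sign $\sigma$ if $w_L=w_0$, and sign $-\sigma$ if $w_L=-w_0$.

If $w_L=w_0$, start with $V_0$ positive and all other groups negative. Update the members of $V_1$, and then those of $V_0$. Now only $V_1$ is positive. Continuing around the ring returns to the initial state.

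If $w_L=-w_0$, suppose that an LTE exists. All ring players then have signs. The members of $V_0$ have identical neighbor distributions, and their responses are unique because $w_0$ is a decoy gate. They therefore share a sign $\sigma$. This sign propagates through $V_1,\dots,V_{L-1}$ and forces sign $-\sigma$ on $V_0$, a contradiction. ∎

Lemmas 6 and 7 give the last assertion of part 2 and all of part 3. This completes the proof of Theorem 3. ∎

## References

[1] V. Leon, S. R. Etesami, and R. Nagi, "Limited-trust in diffusion of competing alternatives over social networks," arXiv:2206.06318, 2022.

[2] T. Murray, J. Garg, and R. Nagi, "Limited-trust equilibria," *Eur. J. Oper. Res.*, vol. 289, no. 1, pp. 364–380, 2021.

[3] T. Murray, J. Garg, and R. Nagi, "Limited trust in social network games," *Phys. Rev. E*, vol. 110, 054311, 2024.

[4] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

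[5] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, 1985.

[6] D. M. Topkis, "Equilibrium points in nonzero-sum $n$-person submodular games," *SIAM J. Control Optim.*, vol. 17, 1979.

[7] N. S. Kukushkin, S. Takahashi, and T. Yamamori, "Improvement dynamics in games with strategic complementarities," *Int. J. Game Theory*, vol. 33, 2005.

[8] M. Hoefer and A. Skopalik, "Altruism in atomic congestion games," *ACM Trans. Econ. Comput.*, vol. 1, 2013.

[9] E. Anshelevich and S. Sekar, "Approximate equilibrium and incentivizing social coordination," arXiv:1404.4718, 2014.

[10] G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Poças, and C. Waldmann, "Existence and complexity of approximate equilibria in weighted congestion games," *Math. Oper. Res.*, vol. 48, 2023.

[11] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," arXiv:1402.3610, 2014.

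[12] P. R. Neary, "When are complements and substitutes dual?" arXiv:2610.39844, 2026.

[13] C. Ewerhart, "Ordinal potentials in smooth games," Univ. Zurich, Dept. Econ., Working Paper 265, 2017.

[14] M. Vanelli, L. Arditti, G. Como, and F. Fagnani, "On signed network games with binary actions," arXiv:2505.09799, 2025.

[15] A. Tversky, "Intransitivity of preferences," *Psychol. Rev.*, vol. 76, 1969.

[16] J. Huber, J. W. Payne, and C. Puto, "Adding asymmetrically dominated alternatives: Violations of regularity and the similarity hypothesis," *J. Consum. Res.*, vol. 9, 1982.

[17] J. B. Van Huyck, R. C. Battalio, and R. O. Beil, "Tacit coordination games, strategic uncertainty, and coordination failure," *Amer. Econ. Rev.*, vol. 80, 1990.

[18] A. Darmann, J. Döcker, and B. Dorn, "The monotone satisfiability problem with bounded variable appearances," *Int. J. Found. Comput. Sci.*, vol. 29, 2018.
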